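\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{\widehat{T}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Convergence and worst-case rates of the two-stage iterative scheme for $K$-weak regular inner splittings without commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a proper cone in $\R^n$, and consider the two-stage iterative scheme with a $K$-regular outer splitting $A=U-V$ and a $K$-weak regular inner splitting $U=F-G$. For inner splittings of type II, Shekhar, Mishra and Mishra proved convergence when $A$ is $K$-monotone and $VF^{-1}G=GF^{-1}V$. We remove the commutativity condition and make the theorem quantitative for both types. If $r=\rho(U^{-1}V)<1$, $h=\rho(F^{-1}G)$, and every outer step uses at least $s$ inner iterations, then the convergence factor is at most $h^s+(1-h^s)r^{1/(2n)}$. The constant $2$ cannot be lowered uniformly over all dimensions and cones. For $K=\R^n_+$ and $0<r<1$, we find the exact worst case: one explicit pair of splittings is the slowest among those with the given $n$, $r$ and $h$, for all sequences of inner iteration numbers at once. We also prove sharp dimension-free comparisons between different numbers of inner iterations, and a monotone convergence theorem for bounded sequences of inner splittings of type II. Finally, suppose that an outer step with $s$ inner iterations costs $c+s$, where $c\geq 0$ is an integer. Then, in a natural norm, $s=c+1$ is optimal within the factor $2-1/(c+1)$, and no sequence fixed in advance has a better guarantee.
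\end{abstract}

\begin{keyword}
Linear system; Two-stage iteration; Convergence factor; Proper cone; $K$-weak regular splittings; Comparison theorem; Next generation matrix.
\end{keyword}

\end{frontmatter}

\section{Introduction}

We are concerned with the iterative solution of
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ is non-singular. Writing $A=U-V$ with $U$ non-singular, one obtains the scheme
\begin{equation}\label{outer}
Ux_{k+1}=Vx_k+b.
\end{equation}
A scheme is \emph{convergent} if its iterates tend to $A^{-1}b$ from every $x_0$. For \eqref{outer}, this means that the spectral radius $\rho(U^{-1}V)$ is less than one.

Fix a proper cone $K\subseteq\R^n$, and write $M\geq_K0$ when $MK\subseteq K$. A matrix is \emph{$K$-monotone} if it has an inverse which is $\geq_K0$. Suppose that $U$ is $K$-monotone. The splitting $A=U-V$ is then \emph{$K$-regular} if $V\geq_K0$, \emph{$K$-weak regular of type I} if $U^{-1}V\geq_K0$, and \emph{$K$-weak regular of type II} if $VU^{-1}\geq_K0$. The basic fact about these splittings is the following.

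\begin{theorem}\textnormal{(\cite{CP}; see also Theorem 1.1, \cite{SMM})}\label{basic}\\
A $K$-weak regular splitting $A=U-V$ of either type satisfies $\rho(U^{-1}V)<1$ exactly when $A$ is $K$-monotone.
\end{theorem}

In the two-stage method, which goes back to Nichols \cite{N}, the system \eqref{outer} is solved only approximately, by $s(k)$ steps of the iteration that comes from a second splitting $U=F-G$. This gives
\begin{equation}\label{two}
x_{k+1}=T_{s(k)}x_k+\sum_{j=0}^{s(k)-1}(F^{-1}G)^jF^{-1}b,\qquad
T_s=(F^{-1}G)^s+\sum_{j=0}^{s-1}(F^{-1}G)^jF^{-1}V.
\end{equation}
We call the sequence $\s=(s(k))_{k\geq0}$ of positive integers a \emph{schedule}. Constant schedules give the \emph{stationary} scheme. We put
\[
r=\rho(U^{-1}V),\qquad h=\rho(F^{-1}G),\qquad
\varrho(\s)=\limsup_{k\to\infty}\|T_{s(k-1)}\cdots T_{s(0)}\|^{1/k},
\]
and call $\varrho(\s)$ the \emph{convergence factor}.

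For $K=\R^n_+$, a convergent regular outer splitting and a weak regular inner splitting of type I, convergence for any number of inner iterations is due to Lanzkron, Rose and Szyld \cite{LRS} and Frommer and Szyld \cite{FS}. The former gave conditions under which $\rho(T_s)$ decreases with $s$, and the latter related $\varrho(\s)$ to $r$ when $s(k)\to\infty$. Bai and Wang \cite{BW} studied monotone convergence and its dependence on the schedule, again for type I. Shekhar, Mishra and Mishra \cite{SMM} took up type II and general cones. Their main result (Theorems 3.3 and 3.5 of \cite{SMM}) gives convergence of \eqref{two} for a convergent $K$-regular outer splitting and a $K$-weak regular inner splitting of type II, provided that
\begin{equation}\label{comm}
VF^{-1}G=GF^{-1}V.
\end{equation}
This condition can force $V=0$ (see Example \ref{ex1}). Moreover, the theorem does not say how far below one the convergence factor lies.

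In this article, we address both points. Our standing assumption is the following.
\begin{itemize}
\item[(S)] $A=U-V$ is $K$-regular, and $U=F-G$ is $K$-weak regular of type I or of type II.
\end{itemize}
Under (S), we show that \eqref{two} converges for any given schedule if and only if $r<1$. This part is short, since a similarity reduces type II to the classical argument for type I. The main work concerns the rate. For $r<1$ and $p=\liminf_k s(k)$, we prove
\begin{equation}\label{head}
\varrho(\s)\leq h^p+(1-h^p)\,r^{1/(2n)}<1,
\end{equation}
and we show that no constant smaller than $2$ works for all $n$ and $K$. For $K=\R^n_+$ and $0<r<1$, we may replace $2n$ by $n$. In that case we also exhibit one problem which maximizes $\varrho(\s)$ for the given $n,r,h$ and every $\s$. To our knowledge, these worst-case results are new for type I as well. We complement them by the dimension-free estimate
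\begin{equation}\label{free}
\max\Big\{\frac{\tau_1}{s},\tau_\infty\Big\}\leq\tau_s\leq\frac{\tau_1}{s}+\Big(1-\frac1s\Big)\tau_\infty,
\qquad \tau_s=\frac{-1}{\log\rho(T_s)},\quad\tau_\infty=\frac{-1}{\log r},
\end{equation}
which holds under (S) whenever $r<1$, and in which both bounds are attained.

The article is arranged as follows. Section \ref{prel} recalls some facts on cones. Section \ref{main} contains the convergence theorem, the worst-case bounds and the comparison results. Section \ref{mono} treats monotone iterations with varying inner splittings of type II. Section \ref{appl} gives applications to the number of inner iterations and to the next generation matrix.

\section{Preliminaries}\label{prel}

Our reference for this section is Chapter 1 of \cite{BP}. A \emph{proper cone} is a closed convex cone $K$ with non-empty interior such that $K\cap(-K)=\{0\}$. We write $x\geq_Ky$ for $x-y\in K$, and $M\geq_KN$ for $M-N\geq_K0$. The subscript is dropped when $K=\R^n_+$. The unit vectors are $e_1,\dots,e_n$, and $\one$ is their sum.

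The dual cone $K^*=\{u:u^Tx\geq0\text{ for all }x\in K\}$ is also proper, and both cones span $\R^n$. We have $M\geq_K0$ if and only if $u^TMx\geq0$ for all $u\in K^*$ and $x\in K$. Each $v\in\operatorname{int}(K)$ defines a norm
\[
\|x\|_v=\min\{\alpha\geq0:-\alpha v\leq_Kx\leq_K\alpha v\}.
\]
This norm is monotone on $K$, and the induced matrix norm satisfies $\|M\|_v=\|Mv\|_v$ for $M\geq_K0$.

\begin{theorem}\textnormal{(\cite{BP})}\label{PF}\\
For $M\geq_K0$ and $\lambda>0$, the following hold.\\
$(i)$ $Mx=\rho(M)x$ for some non-zero $x\in K$.\\
$(ii)$ $\lambda I-M$ is $K$-monotone exactly when $\rho(M)<\lambda$.\\
$(iii)$ If $N\geq_KM$, then $\rho(N)\geq\rho(M)$.
\end{theorem}

\begin{lemma}\label{seq}
If $y_t\leq_Ky_{t+1}\leq_Kz$ for all $t\geq 0$, then $\sum_t\|y_{t+1}-y_t\|<\infty$. In particular, $\{y_t\}$ converges.
\end{lemma}
\begin{proof}
Choose $u\in\operatorname{int}(K^*)$ with $u^Tx\geq\|x\|$ on $K$. The sum is at most $u^T(z-y_0)$.
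\end{proof}

\section{Main Results}\label{main}

This section has three parts. We first settle convergence, then bound the convergence factor in terms of $n$, $r$ and $h$, and finally compare different two-stage schemes. Assumption (S) is in force throughout. Since $U$ is $K$-monotone, Theorem \ref{basic} gives $h<1$.

\subsection{Convergence Results}

Define
\[
(H,B)=\begin{cases}(F^{-1}G,\;F^{-1}V)&\text{for type I},\\ (GF^{-1},\;VF^{-1})&\text{for type II}.\end{cases}
\]
If the splitting is of both types, either choice may be used. In each case $H\geq_K0$, $B\geq_K0$ and $\rho(H)=h$. For $1\leq s\leq\infty$, let
\[
S_s=\sum_{0\leq j<s}H^j,\qquad \T_s=H^s+S_sB\geq_K0,
\]
with the conventions $H^\infty=0$, $h^\infty=0$ and $T_\infty=U^{-1}V$. We abbreviate
\[
Q=\T_1=H+B,\qquad R=\T_\infty=(I-H)^{-1}B,\qquad \Pi_k=\T_{s(k-1)}\cdots\T_{s(0)},\qquad\Pi_0=I.
\]
Since $S_s(I-H)=I-H^s$, we have
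\begin{equation}\label{id}
I-\T_s=S_s(I-Q),\qquad (I-H^s)^{-1}S_sB=R.
\end{equation}
For type II, the matrix $\T_s$ was introduced in \cite{SMM}, where \eqref{comm} is used to obtain $\T_s=AT_sA^{-1}$. If we conjugate by $F$ instead of $A$, no hypothesis is needed.

\begin{lemma}\label{sim}
For $1\leq s\leq\infty$, we have $\T_s=T_s$ for type I and $\T_s=FT_sF^{-1}$ for type II. Hence $\rho(\T_s)=\rho(T_s)$, $\rho(R)=r$ and $\varrho(\s)=\limsup_k\|\Pi_k\|^{1/k}$. The scheme \eqref{two} is convergent if and only if $\Pi_k\to0$.
\end{lemma}
\begin{proof}
For type II, $F(F^{-1}G)^jF^{-1}=H^j$, and so $F(F^{-1}G)^jF^{-1}VF^{-1}=H^jB$. This proves the formula for finite $s$. For $s=\infty$, use $U=F(I-H)$ for type I and $U=(I-H)F$ for type II. The rest follows because the similarity does not depend on $s$ and $x_{k+1}-A^{-1}b=T_{s(k)}(x_k-A^{-1}b)$.
\end{proof}

The weighted norm argument known for type I \cite{FS} now applies to both types.

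\begin{theorem}\label{conv}
Under \textnormal{(S)}, the following are equivalent.\\
$(i)$ $A$ is $K$-monotone, i.e., $r<1$.\\
$(ii)$ The scheme \eqref{two} is convergent for every schedule.\\
$(iii)$ The scheme \eqref{two} is convergent for some schedule.
\end{theorem}
\begin{proof}
Let $r<1$. By \eqref{id}, $(I-Q)^{-1}=(I-R)^{-1}(I-H)^{-1}\geq_KI$. Take $w\in\operatorname{int}(K)$ and put $v=(I-Q)^{-1}w\geq_Kw$. Then $v\in\operatorname{int}(K)$ and, for every $s$,
\[
\T_sv=v-S_sw\leq_Kv-w\leq_K\theta v,\qquad\theta=1-1/\|v\|_w\in[0,1).
\]
So $\|\Pi_k\|_v\leq\theta^k$, which gives $(ii)$. Clearly $(ii)$ implies $(iii)$.

Let $r\geq1$, and choose $0\neq x\in K$ with $Rx=rx$. Then $Bx=r(I-H)x$, so $(Q-I)x=(1-1/r)Bx\geq_K0$. By \eqref{id}, $\T_sx\geq_Kx$ for all $s$. Hence $\Pi_kx\geq_Kx$ for all $k$, and $(iii)$ fails.
\end{proof}

\begin{example}\label{ex1}
Let $K=\R^2_+$, $U=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ and $F=\begin{pmatrix}4&-2\\-1&2\end{pmatrix}$. Then
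\[
F^{-1}=\frac16\begin{pmatrix}2&2\\1&4\end{pmatrix},\qquad
GF^{-1}=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad
F^{-1}G=\frac16\begin{pmatrix}4&-2\\2&-1\end{pmatrix},
\]
so the inner splitting is of type II only. Condition \eqref{comm} says that $VF^{-1}$ is diagonal, and for $V\geq0$ this forces $V=0$. Theorem \ref{conv} covers every $V\geq0$ with $\rho(U^{-1}V)<1$.
\end{example}

From now on, we assume $r<1$. Let
\[
C=\{x:Qx\leq_Kx\}=(I-Q)^{-1}K\subseteq K,
\]
and fix $v\in C\cap\operatorname{int}(K)$, for instance the vector in the last proof. Let $M$ and $N$ be finite, possibly empty, products of the matrices $\T_s$, $1\leq s\leq\infty$. We write $M\preceq N$ if $Mx\leq_KNx$ for all $x\in C$. Comparing iterates on such initial vectors is in the spirit of \cite{BW}.

\begin{lemma}\label{ord}
$(i)$ $M\preceq N$ implies $\|M\|_v\leq\|N\|_v$. If also $M'\preceq N'$, then $MM'\preceq NN'$.\\
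$(ii)$ $\T_t\preceq\T_s\preceq I$ for $1\leq s\leq t\leq\infty$.\\
$(iii)$ $\T_s^{\lceil t/s\rceil}\preceq\T_t$ for all positive integers $s$ and $t$.
\end{lemma}
\begin{proof}
By \eqref{id}, $(I-Q)\T_s=(H^s+BS_s)(I-Q)$, so $\T_sC\subseteq C$. For $x\in C$, we thus have $MM'x\leq_KMN'x\leq_KNN'x$. The norm inequality follows from $Mv\leq_KNv$. This proves $(i)$.

Part $(ii)$ follows from $\T_sx=x-S_s(I-Q)x$ and $S_t\geq_KS_s\geq_K0$.

Finally, $\T_{s+t}=H^t\T_s+S_tB$, and hence $\T_{s+t}-\T_t\T_s=S_tB(I-\T_s)$. So $\T_t\T_s\preceq\T_{s+t}$ by $(ii)$. For $m=\lceil t/s\rceil$, we obtain $\T_s^m\preceq\T_{ms}\preceq\T_t$.
\end{proof}

It follows that a non-stationary scheme always lies between two stationary ones.

\begin{theorem}\label{nonst}
Assume \textnormal{(S)} and $r<1$. Then $\rho(T_s)$ is non-increasing in $s$ and tends to $r$. If $p=\liminf_ks(k)$ and $q=\limsup_ks(k)$, then
\[
\rho(T_q)\leq\varrho(\s)\leq\rho(T_p).
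\]
\end{theorem}
\begin{proof}
We use Lemma \ref{ord} and the formula $\rho(M)=\lim_k\|M^k\|_v^{1/k}$. The first statement follows from $\T_{s+1}^k\preceq\T_s^k$ and $\T_s\to R$.

If $s\leq p$ is finite, then $s(k)\geq s$ for all $k\geq k_0$, say. So $\Pi_k\preceq\T_s^{k-k_0}$ and $\varrho(\s)\leq\rho(T_s)$. Take $s=p$, or let $s\to\infty$ if $p=\infty$.

If $q$ is finite, then $\T_q^{m_k}\preceq\Pi_k$ with $m_k=\sum_{i<k}\lceil s(i)/q\rceil=k+O(1)$. If $q=\infty$, then $R^k\preceq\Pi_k$. In both cases the lower bound follows.
\end{proof}

\subsection{Worst-Case Convergence Factors}

We set $\lceil\ell/\infty\rceil=1$ for $\ell\geq1$. For $1\leq s\leq\infty$ and $\lambda>h^s$, define
\begin{equation}\label{phi}
\Phi_s(\lambda)=(\lambda I-H^s)^{-1}S_sB=\sum_{\ell=1}^\infty\lambda^{-\lceil\ell/s\rceil}H^{\ell-1}B.
\end{equation}
The series is obtained by expanding the inverse, and $\Phi_s(1)=R$. For $s=1$, the next test is familiar from population dynamics (see \cite{LS,GD}).

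\begin{lemma}\label{test}
For $\lambda>0$, we have $\rho(T_s)<\lambda$ if and only if $h^s<\lambda$ and $\rho(\Phi_s(\lambda))<1$.
\end{lemma}
\begin{proof}
Since $\T_s\geq_KH^s$, we have $\rho(T_s)\geq h^s$. For $\lambda>h^s$, the splitting $\lambda I-\T_s=(\lambda I-H^s)-S_sB$ is $K$-regular, with iteration matrix $\Phi_s(\lambda)$. Apply Theorems \ref{basic} and \ref{PF} $(ii)$.
\end{proof}

We therefore need to know how fast the resolvent of a $K$-nonnegative matrix can grow. The reflection used below is of the kind found in proofs of Bernstein inequalities for rational functions (compare \cite{BE}).

\begin{lemma}\label{res}
Let $M\in\R^{n\times n}$, $M\geq_K0$ and $\eta=\rho(M)<\lambda\leq1$. Then
\[
(\lambda I-M)^{-1}\leq_K\Big(\frac{1-\eta}{\lambda-\eta}\Big)^{2n}(I-M)^{-1}.
\]
\end{lemma}
\begin{proof}
Fix $u\in K^*$ and $x\in K$, and put
\[
g(z)=u^T(zI-M)^{-1}x=\sum_{j\geq0}(u^TM^jx)\,z^{-j-1},\qquad|z|>\eta.
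\]
The coefficients are nonnegative. We may assume that they do not all vanish, so that $g$ is positive and decreasing on $(\eta,\infty)$. Write $g=\psi/\chi$, where $\chi(z)=\det(zI-M)$ and $\psi$ is a real polynomial of degree less than $n$.

Fix $\mu>\eta$, and let $\varphi(z)=\psi(2\mu-z)/\chi(z)$. This function is holomorphic on $\operatorname{Re}z\geq\mu$ and vanishes at infinity. On the line $\operatorname{Re}z=\mu$ we have $2\mu-z=\bar z$, and hence
\[
|\varphi(z)|=|g(z)|\leq g(|z|)\leq g(\mu)=\varphi(\mu).
\]
By the maximum modulus principle, $\varphi(z)\leq\varphi(\mu)$ for real $z\geq\mu$. Thus $\varphi'(\mu)\leq0$, which means that $\psi'(\mu)/\psi(\mu)\geq-\chi'(\mu)/\chi(\mu)$. Each zero of $\chi$ is at distance at least $\mu-\eta$ from $\mu$, so
\[
\frac{g'(\mu)}{g(\mu)}\geq-2\,\frac{\chi'(\mu)}{\chi(\mu)}\geq-\frac{2n}{\mu-\eta}.
\]
Integrating over $\lambda\leq\mu\leq1$, we get $g(\lambda)\leq\big((1-\eta)/(\lambda-\eta)\big)^{2n}g(1)$. As $u$ and $x$ are arbitrary, this is the assertion.
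\end{proof}

We can now prove the quantitative form of Theorem \ref{conv}.

\begin{theorem}\label{cone}
Let $K$ be any proper cone in $\R^n$. Assume \textnormal{(S)} and $r<1$. Then, for $1\leq s\leq\infty$,
\[
\max\{r,h^s\}\leq\rho(T_s)\leq h^s+(1-h^s)\,r^{1/(2n)}.
\]
Consequently, \eqref{head} holds for every schedule.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{nonst} and Lemma \ref{test}. Let $h^s+(1-h^s)r^{1/(2n)}<\lambda<1$. Lemma \ref{res} with $M=H^s$, together with \eqref{id}, gives
\[
0\leq_K\Phi_s(\lambda)\leq_K\Big(\frac{1-h^s}{\lambda-h^s}\Big)^{2n}R.
\]
The matrix on the right has spectral radius less than one. So $\rho(T_s)<\lambda$ by Lemma \ref{test}, which proves the upper bound. The last statement follows from Theorem \ref{nonst}.
\end{proof}

Let $\xi_m$ be the largest zero of the Laguerre polynomial $L_m$. It is classical that $\xi_m/m\to4$ (Section 6.32, \cite{Sz}). The next result therefore shows that the exponent $2n$ is asymptotically optimal.

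\begin{theorem}\label{sharp}
Fix positive integers $n$ and $s$. Let $\gamma>0$ be such that $\rho(T_s)\leq h^s+(1-h^s)r^{1/\gamma}$ for all proper cones in $\R^n$ and all splittings satisfying \textnormal{(S)} with $r<1$. Then $\gamma\geq\xi_{\lceil n/2\rceil}=(2-o(1))n$.
\end{theorem}
\begin{proof}
We may assume $n=2m-1$. Indeed, for even $n$ one can use $K\times\R_+$, with $F=1$ and $G=V=0$ on the extra coordinate.

Identify $\R^n$ with the real polynomials of degree at most $2m-2$. Let $K$ be the proper cone of those which are nonnegative on $\R$, and let $w(t)=\big(L_m(t)/(t-\xi_m)\big)^2\in K$. For $\delta,\nu>0$, put
\[
F=I,\qquad(Gf)(t)=e^{-\delta}f(t+\delta),\qquad Vf=\nu f(0)\,w.
\]
Translation is unipotent and preserves $K$. So $h=e^{-\delta}$, and (S) holds with $U=I-G$. By \eqref{phi}, the matrix $\Phi_s(\lambda)$ has rank one and spectral radius $\nu g(\lambda)$, where
\[
g(\lambda)=\sum_{j\geq0}\lambda^{-1-\lfloor j/s\rfloor}e^{-j\delta}w(j\delta).
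\]
Given $\lambda\in(h^s,1)$, choose $\nu=1/g(\lambda)$. Then $r=g(1)/g(\lambda)<1$, and $\rho(T_s)\geq\lambda$ by Lemma \ref{test}. The hypothesis on $\gamma$ now yields
\[
(\lambda-h^s)^\gamma g(\lambda)\leq(1-h^s)^\gamma g(1),\qquad h^s<\lambda<1.
\]
So the left side has a nonnegative derivative at $\lambda=1$. Since $1+\lfloor j/s\rfloor\geq j/s$, we obtain
\[
\gamma\geq-(1-h^s)\frac{g'(1)}{g(1)}\geq\frac{1-e^{-s\delta}}{s\delta}\cdot\frac{\sum_jj\delta\,e^{-j\delta}w(j\delta)}{\sum_je^{-j\delta}w(j\delta)}.
\]
As $\delta\to0$, the right side tends to $\int_0^\infty te^{-t}w(t)\,dt\big/\int_0^\infty e^{-t}w(t)\,dt$. The Gauss--Laguerre rule with $m$ nodes is exact for both integrals, and $w$ vanishes at every node except $\xi_m$. Hence this quotient equals $\xi_m$.
\end{proof}

For the standard cone, the worst case can be found exactly. Consider independent trials with success probability $1-h$, and let $X_d$ be the time of the $d$-th success. Thus $\Pr(X_1>m)=h^m$, and $X_d$ is a sum of $d$ independent copies of $X_1$. The following lemma is a discrete counterpart of the theorem of He, Horv\'ath, Horv\'ath and Telek \cite{HHHT} that a phase-type distribution is stochastically dominated by an Erlang distribution of the same order. We give a direct proof.

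\begin{lemma}\label{tail}
Let $M\geq0$ be of order $n$, with $\rho(M)\leq h<1$. Then
\[
M^m(I-M)^{-1}\leq\Pr(X_n>m)\,(I-M)^{-1},\qquad m=0,1,2,\dots.
\]
\end{lemma}
\begin{proof}
Say that a series $f(z)=\sum_{\ell\geq1}f_\ell z^\ell$ with nonnegative summable coefficients is of \emph{class $d$} if $\sum_{\ell>m}f_\ell\leq\Pr(X_d>m)f(1)$ for all $m\geq 0$. Equivalently, either $f=0$, or $f/f(1)$ is the generating function of a random variable stochastically dominated by $X_d$. Class $d$ is closed under nonnegative linear combinations and is contained in class $d+1$. Stochastic domination is preserved by independent sums, so a product of series of classes $d$ and $d'$ is of class $d+d'$. We must show that every entry of
\[
E(z)=z(I-zM)^{-1}=\sum_{\ell\geq1}M^{\ell-1}z^\ell
\]
is of class $n$.

We first show that $E_{ii}$ is of class $1$. Let $Z=(I-M)^{-1}$ and $h<\eta<1$. The vector $y=(\eta I-M)^{-1}\one$ is positive and satisfies $My\leq\eta y$. Let $a=\max_kZ_{ki}/y_k>0$. For $k\neq i$, we have $Z_{ki}=(MZ)_{ki}\leq a\eta y_k$. So the maximum is attained at $k=i$, and
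\[
(M^mZ)_{ii}\leq a(M^my)_i\leq\eta^may_i=\eta^mZ_{ii}.
\]
Letting $\eta\to h$ proves the claim, and with it the case $n=1$.

Now let $n>1$ and proceed by induction. Delete row $i$ and column $i$ of $M$ to obtain $M'$. Then $\rho(M')\leq h$, so the entries of $E'(z)=z(I-zM')^{-1}$ are of class $n-1$. For $j\neq i$, the $(i,j)$ entry of $E(I-zM)=zI$ reads $\sum_{k\neq i}E_{ik}(I-zM')_{kj}=zE_{ii}M_{ij}$. Therefore
\[
E_{ij}=E_{ii}\sum_{k\neq i}M_{ik}E'_{kj},\qquad j\neq i,
\]
and this is of class $n$.
\end{proof}

Let $J$ be the $n\times n$ matrix with ones on the first superdiagonal and zeros elsewhere. For $0\leq h<1$ and $0<r<1$, the \emph{model problem} is given by
\begin{equation}\label{model}
F_*=I,\qquad G_*=hI+(1-h)J,\qquad U_*=I-G_*,\qquad V_*=r(1-h)e_ne_1^T.
\end{equation}
Both of its splittings are regular. Since $V_*=r(I-G_*)\one e_1^T$, its outer and inner spectral radii are $r$ and $h$. We mark the quantities belonging to it by a star.

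\begin{theorem}\label{extremal}
Let $K=\R^n_+$. Assume \textnormal{(S)} and $0<r<1$. Then $\varrho(\s)\leq\varrho^*(\s)$ for every schedule $\s$, where $\varrho^*$ is the convergence factor of the model problem with the same $n$, $r$ and $h$.
\end{theorem}
\begin{proof}
Put $t_k=\sum_{i<k}s(i)$, and let $\kappa(t)=i$ for $t_i\leq t<t_{i+1}$. From $\Pi_{k+1}=H^{s(k)}\Pi_k+\sum_{\ell=1}^{s(k)}H^{\ell-1}B\Pi_k$, we get by induction
\begin{equation}\label{renew}
\Pi_k=H^{t_k}+\sum_{\ell=1}^{t_k}H^{\ell-1}B\,\Pi_{\kappa(t_k-\ell)}.
\end{equation}
Fix $r'\in(r,1)$ and write $\beta_m=\Pr(X_n>m)$. The vector $y=(r'I-R)^{-1}(I-H)^{-1}\one$ is positive, and $r'(I-H)y-By=\one$. In particular, $(I-H)y\geq0$. Applying the inequality of Lemma \ref{tail} to this vector, we find
\begin{equation}\label{yy}
By\leq r'(I-H)y,\qquad H^my\leq\beta_my\quad(m\geq0).
\end{equation}

Let $\Pi'_k$ be the products for the model problem with $r'$ in place of $r$, and let $a_k=e_1^T\Pi_k'\one$. The vector $\one$ lies in the cone $C$ of that problem, so $1=a_0\geq a_1\geq\cdots\geq 0$ by Lemma \ref{ord}. The entry $(G_*^m)_{1j}$ is the probability of exactly $j-1$ successes in $m$ trials. Hence $e_1^TG_*^m\one=\beta_m$.

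We claim that $\Pi_ky\leq a_ky$. This is clear for $k=0$. Let $k\geq1$, and assume the claim for smaller indices. Put $t=t_k$ and
\[
f_\ell=r'a_{\kappa(t-\ell)}\quad(1\leq\ell\leq t),\qquad f_{t+1}=1.
\]
Then $f_1\leq\dots\leq f_{t+1}$. Apply \eqref{renew} to the model problem, where $B=r'(I-G_*)\one e_1^T$, and sum by parts. This gives
\[
a_k=\beta_t+\sum_{\ell=1}^tf_\ell(\beta_{\ell-1}-\beta_\ell)=f_1+\sum_{m=1}^t(f_{m+1}-f_m)\beta_m.
\]
For the given problem, \eqref{renew}, the induction hypothesis and \eqref{yy} give
\[
\Pi_ky\leq H^ty+\sum_{\ell=1}^tf_\ell(H^{\ell-1}-H^\ell)y=f_1y+\sum_{m=1}^t(f_{m+1}-f_m)H^my\leq a_ky.
\]
This proves the claim. Since $\Pi'_k\leq(r'/r)^k\Pi_k^*$, we conclude that $\|\Pi_k\|_y\leq a_k\leq(r'/r)^k\|\Pi^*_k\|_\infty$. Thus $\varrho(\s)\leq(r'/r)\varrho^*(\s)$, and we let $r'\to r$.
\end{proof}

\begin{corollary}\label{exact}
Let $K=\R^n_+$, $0<r<1$, $0\leq h<1$ and $s<\infty$. Among all splittings satisfying \textnormal{(S)} with these values of $r$ and $h$, the maximum of $\rho(T_s)$ is the unique root $\lambda\in(h^s,1)$ of
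\begin{equation}\label{root}
r\sum_{\ell\geq n}\binom{\ell-1}{n-1}(1-h)^nh^{\ell-n}\lambda^{-\lceil\ell/s\rceil}=1.
\end{equation}
This maximum is at most $h^s+(1-h^s)r^{1/n}$, with equality for $s=1$.
\end{corollary}
\begin{proof}
By Theorem \ref{extremal}, the maximum is $\rho(T_s^*)$. Only the first column of $\Phi_s^*(\lambda)$ is non-zero. So its spectral radius is its $(1,1)$ entry $r\sum_\ell\Pr(X_n=\ell)\lambda^{-\lceil\ell/s\rceil}$, which is the left side of \eqref{root}. This function is continuous and strictly decreasing for $\lambda>h^s$, tends to infinity as $\lambda\to h^s$, and equals $r$ at $\lambda=1$. By Lemma \ref{test}, the root is $\rho(T_s^*)$.

Next, $T_1^*=hI+(1-h)(J+re_ne_1^T)$, and the eigenvalues of $J+re_ne_1^T$ are the $n$-th roots of $r$. So $\rho(T_1^*)=h+(1-h)r^{1/n}$. For general $s$, apply the case $s=1$ to the triple $(I,H^s,S_sB)$ in place of $(F,G,V)$. Its iteration matrix is $\T_s$, and its outer and inner spectral radii are $r$ and $h^s$ by \eqref{id}.
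\end{proof}

Since $\xi_2=2+\sqrt2>3$, Theorem \ref{sharp} shows that the bound with $r^{1/n}$ fails for general cones already when $n=3$.

\subsection{Comparison Results}

We now turn to bounds which do not involve $n$. For $1\leq s\leq\infty$, let $\tau_s=-1/\log\rho(T_s)$, with $\tau_s=0$ if $\rho(T_s)=0$. Asymptotically, $\tau_s$ outer steps reduce the error by the factor $e$. The next theorem lists all bounds for one of these numbers by a positive linear combination of finitely many of them. The use of H\"older's inequality follows Kingman \cite{Ki}.

\begin{theorem}\label{ceil}
Let $s,s_1,\dots,s_m\in\{1,2,\dots,\infty\}$ and $a_1,\dots,a_m>0$. The following are equivalent.\\
$(i)$ $\tau_s\leq\sum_ia_i\tau_{s_i}$ for every $n$, every proper cone in $\R^n$, and all splittings satisfying \textnormal{(S)} with $r<1$.\\
$(ii)$ $\lceil\ell/s\rceil\leq\sum_ia_i\lceil\ell/s_i\rceil$ for every integer $\ell\geq1$.
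\end{theorem}
\begin{proof}
By \eqref{root}, the model problem with $n=\ell$, $h=0$ and $r=1/e$ has $\tau_t=\lceil\ell/t\rceil$ for all finite $t$, and it has $\tau_\infty=1$. So $(i)$ implies $(ii)$.

Assume $(ii)$. Take any $\sigma_i>\tau_{s_i}$, and put
\[
\sigma=\sum_ia_i\sigma_i,\qquad\theta_i=a_i\sigma_i/\sigma,\qquad\lambda_i=e^{-1/\sigma_i},\qquad\lambda=e^{-1/\sigma}.
\]
By Lemma \ref{test}, $\lambda_i>h^{s_i}$ and $\Phi_{s_i}(\lambda_i)^k\to0$.

We check that $\lambda>h^s$. This is clear if $h=0$. Otherwise, let $\eta=-1/\log h$, so that $\sigma_i>\eta/s_i$. Dividing $(ii)$ by $\ell$ and letting $\ell\to\infty$ gives $1/s\leq\sum_ia_i/s_i$. Hence $\sigma>\eta/s$, as required.

By $(ii)$, we have $\lambda^{-\lceil\ell/s\rceil}\leq\prod_i\big(\lambda_i^{-\lceil\ell/s_i\rceil}\big)^{\theta_i}$ for all $\ell$, and $\sum_i\theta_i=1$. For $u\in K^*$ and $x\in K$, H\"older's inequality therefore yields
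\[
u^T\Phi_s(\lambda)^kx=\sum_{\ell_1,\dots,\ell_k\geq1}\big(u^TH^{\ell_1-1}B\cdots H^{\ell_k-1}Bx\big)\prod_{j=1}^k\lambda^{-\lceil\ell_j/s\rceil}
\leq\prod_i\big(u^T\Phi_{s_i}(\lambda_i)^kx\big)^{\theta_i}.
\]
The right side tends to zero, and $K$ and $K^*$ span $\R^n$. So $\Phi_s(\lambda)^k\to0$, and $\tau_s<\sigma$ by Lemma \ref{test}. Letting $\sigma_i\to\tau_{s_i}$ proves $(i)$.
\end{proof}

\begin{corollary}
Assume \textnormal{(S)} and $r<1$. Then \eqref{free} holds for every positive integer $s$. For the model problem with $h=0$, the lower bound is attained if $s$ divides $n$, and the upper bound is attained if $s$ divides $n-1$.
\end{corollary}
\begin{proof}
Use $\max\{\ell/s,1\}\leq\lceil\ell/s\rceil\leq\ell/s+1-1/s$ and its cases of equality.
\end{proof}

Thus $\rho(T_1)$ and $r$ determine every $\tau_s$ within a factor of two.

We close this section by comparing two inner splittings. Theorems 3.8, 3.9 and 3.10 $(i)$ of \cite{SMM} reach the conclusion below under \eqref{comm} for both splittings and one further positivity condition, such as $U\geq_K0$ or $G\geq_KGF^{-1}G$. None of these is needed.

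\begin{theorem}
Let $A=U-V$ be a $K$-regular splitting of a $K$-monotone matrix. Let $U=F-G=\overline F-\overline G$ be $K$-weak regular splittings of type II, with two-stage iteration matrices $T_s$ and $\overline T_s$. If $GF^{-1}\leq_K\overline G\,\overline F^{-1}$, then $\rho(T_s)\leq\rho(\overline T_s)<1$ for every $s$.
\end{theorem}
\begin{proof}
By Theorem \ref{conv}, $\rho(\overline T_s)<1$. Let $\rho(\overline T_s)<\lambda<1$ and $\overline H=\overline G\,\overline F^{-1}$. Then $\rho(H^s)\leq\rho(\overline H^s)<\lambda$. Since $BS_s=VU^{-1}(I-H^s)$, the matrix $\Phi_s(\lambda)$ has the same spectral radius as
\[
BS_s(\lambda I-H^s)^{-1}=VU^{-1}\big[I+(1-\lambda)(\lambda I-H^s)^{-1}\big]\geq_K0.
\]
The same formula holds for the second splitting. The Neumann series gives $(\lambda I-H^s)^{-1}\leq_K(\lambda I-\overline H^s)^{-1}$. Hence $\rho(\Phi_s(\lambda))\leq\rho(\overline\Phi_s(\lambda))<1$, and $\rho(T_s)<\lambda$ by Lemma \ref{test}.
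\end{proof}

\section{Monotone Iterations}\label{mono}

We now let the inner splitting change at every inner step, so that the similarity of Lemma \ref{sim} is no longer available. Given a schedule, let $t_k=\sum_{i<k}s(i)$ as before, and let $d(t)=t_k$ for $t_k\leq t<t_{k+1}$. For splittings $U=F_t-G_t$, consider
\begin{equation}\label{var}
F_ty_{t+1}=G_ty_t+Vy_{d(t)}+b,\qquad t=0,1,2,\dots.
\end{equation}
If $F_t=F$ for all $t$, then $x_k=y_{t_k}$ is the sequence \eqref{two}.

Theorem 4.1 of \cite{SMM} gives monotone convergence of the stationary scheme under \eqref{comm} and $A\geq_K0$. Its lower initial vector satisfies $x_0\leq_KA^{-1}b$, hence $Ax_0\leq_Kb$, and the upper one satisfies the reverse inequalities. It is therefore contained in the following result.

\begin{theorem}\textnormal{(Monotone Convergence Theorem)}
Let $A=U-V$ be a $K$-regular splitting of a $K$-monotone matrix, and let every $U=F_t-G_t$ be $K$-weak regular of type II. For any schedule, the iterates \eqref{var} have the following properties.\\
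$(i)$ If $Ay_0\leq_Kb$, then $y_t\leq_Ky_{t+1}\leq_KA^{-1}b$ for all $t$. If $Ay_0\geq_Kb$, the reverse inequalities hold.\\
$(ii)$ If $\sum_t\|F_t\|^{-1}=\infty$, in particular if $\{F_t\}$ is bounded, then $y_t\to A^{-1}b$ for every $y_0$.\\
$(iii)$ For $K=\R^n_+$, the scheme converges to $A^{-1}b$ from every starting time $t_k$ and every initial vector if and only if $\sum_t\|F_t^{-1}e_i\|=\infty$ for $i=1,\dots,n$.
\end{theorem}
\begin{proof}
$(i)$ Let $g_t=b+Vy_{d(t)}-Uy_t$, so that $g_0=b-Ay_0$. From \eqref{var},
\begin{equation}\label{resid}
y_{t+1}-y_t=F_t^{-1}g_t,\qquad g_{t+1}=G_tF_t^{-1}g_t+V(y_{d(t+1)}-y_{d(t)}).
\end{equation}
Suppose that $g_0,\dots,g_t\in K$. Then $y_0\leq_K\dots\leq_Ky_{t+1}$. Since $d(t)\leq d(t+1)\leq t+1$, we get $g_{t+1}\in K$. By induction, $g_0\in K$ implies that all $g_t$ lie in $K$ and that $\{y_t\}$ is non-decreasing. Moreover, $b-Ay_t=g_t+V(y_t-y_{d(t)})\in K$, so $y_t\leq_KA^{-1}b$. The second statement follows on changing signs.

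$(ii)$ The error $A^{-1}b-y_t$ depends linearly on $g_0$, and $K$ spans $\R^n$. So we may assume $g_0\in K$. By $(i)$ and Lemma \ref{seq}, $\sum_t\|F_t^{-1}g_t\|<\infty$ and $y_t$ tends to some $y$. As $d(t)\to\infty$, we have $g_t\to g=b-Ay$. Since $\|g_t\|/\|F_t\|\leq\|F_t^{-1}g_t\|$, the hypothesis forces $g=0$.

$(iii)$ Suppose that all $n$ series diverge. This property does not depend on the starting time, so we may argue as in $(ii)$. If $e_i^Tg=2a>0$, then $g_t\geq ae_i$ for large $t$. Then $F_t^{-1}g_t\geq aF_t^{-1}e_i\geq0$, which contradicts $\sum_t\|F_t^{-1}g_t\|<\infty$. Hence $g=0$.

Conversely, suppose that $\sum_t\|F_t^{-1}e_i\|<\infty$ for some $i$. Then the numbers $\varepsilon_t=|e_i^TUF_t^{-1}e_i|$ are summable. Start, with residual $e_i$, at a time $t_k$ such that $\varepsilon_t<1$ for $t\geq t_k$. Since $G_tF_t^{-1}=I-UF_t^{-1}\geq0$, \eqref{resid} gives $e_i^Tg_{t+1}\geq(1-\varepsilon_t)e_i^Tg_t$. So $e_i^Tg\geq\prod_{t\geq t_k}(1-\varepsilon_t)>0$, and $y\neq A^{-1}b$.
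\end{proof}

The two types cannot be mixed in this theorem.

\begin{example}
Let $K=\R^2_+$, $V=0$, $U=A=\begin{pmatrix}5&-4\\-4&5\end{pmatrix}$ and $D=\operatorname{diag}(3/4,0)$. The choice $F^{-1}=(I-D)A^{-1}$ gives a weak regular splitting of type I, with iteration matrix $D$. The choice $F^{-1}=A^{-1}(I-D)$ gives one of type II, with iteration matrix $A^{-1}DA$. The product $A^{-1}DAD$ has rank one and trace $25/16$. So the scheme which alternates between the two splittings is not convergent.
\end{example}

\section{Number of Inner Iterations \& Next Generation Matrix}\label{appl}

Inner iterations save outer steps, but they have a cost of their own. Suppose that an inner iteration costs one unit, and that each outer step has an integer overhead $c\geq0$, for example for forming $Vx_k+b$. For $0<\varepsilon<1$, let
\[
W_\varepsilon(\s)=\sum_{i<k}(c+s(i))=ck+t_k,
\]
where $k$ is the least index with $\|\Pi_k\|_v\leq\varepsilon$, and $v$ is the vector fixed before Lemma \ref{ord}. This is the work needed to reduce every initial error by the factor $\varepsilon$, in the norm $\|x\|_v$ for type I and $\|Fx\|_v$ for type II. The rule below needs no spectral information. It is analogous to the break-even rule for the rent-or-buy problem \cite{KMRS}.

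\begin{theorem}
$(i)$ Assume \textnormal{(S)} and $r<1$, and let $\s_c$ be the constant schedule $s(k)=c+1$. For every schedule $\s$ and every $\varepsilon\in(0,1)$,
\[
W_\varepsilon(\s_c)\leq\Big(2-\frac1{c+1}\Big)W_\varepsilon(\s).
\]
$(ii)$ For every schedule $\s$, there is a problem with $n=1$, satisfying \textnormal{(S)} and $r<1$, for which
\[
\limsup_{\varepsilon\to0}\frac{W_\varepsilon(\s)}{\min_{\s'}W_\varepsilon(\s')}\geq2-\frac1{c+1}.
\]
\end{theorem}
\begin{proof}
$(i)$ Let $k$ be the index in the definition of $W_\varepsilon(\s)$, and put
\[
m=\sum_{i<k}\Big\lceil\frac{s(i)}{c+1}\Big\rceil\leq\sum_{i<k}\frac{s(i)+c}{c+1}=\frac{W_\varepsilon(\s)}{c+1}.
\]
By Lemma \ref{ord}, $\T_{c+1}^m\preceq\Pi_k$, so $\|\T_{c+1}^m\|_v\leq\varepsilon$. Hence $W_\varepsilon(\s_c)\leq(2c+1)m$.

$(ii)$ Suppose that $t_k\geq(c+1)k$ for infinitely many $k$. Take $F=1$, $G=0$ and $V=1/2$, so that $\Pi_k=2^{-k}$ for every schedule. For these $k$ and $\varepsilon=2^{-k}$, we have $W_\varepsilon(\s)\geq(2c+1)k$, while the constant schedule $1$ costs $(c+1)k$.

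Otherwise, $t_k<(c+1)k$ for all large $k$. Take $F=1$, $G=1/2$ and $V=0$, so that $\Pi_k=2^{-t_k}$. For $\varepsilon=2^{-t_k}$, we have $W_\varepsilon(\s)\geq(2c+1)t_k/(c+1)$, while one outer step with $t_k$ inner iterations costs $c+t_k$. Let $k\to\infty$.
\end{proof}

Finally, we return to the epidemic models which motivated \cite{SMM}. Near the disease-free state, the infected compartments satisfy $z'=(\mathcal B-\mathcal A)z$. Here $\mathcal B\geq0$ describes new infections, and the non-singular $M$-matrix $\mathcal A$ describes transitions. The reproduction number $R_0$ is the spectral radius of the next generation matrix $\mathcal B\mathcal A^{-1}$. The case $s=1$ of Corollary \ref{exact} turns the threshold condition $R_0<1$ into a decay rate. This continuous-time statement is close in content to the Erlang bound of \cite{HHHT}.

\begin{corollary}
Let $\mathcal A$ be a non-singular $M$-matrix of order $n$ with smallest real eigenvalue $\alpha$. Let $\mathcal B\geq0$ and $0<R_0<1$. Then every eigenvalue of $\mathcal B-\mathcal A$ has real part at most $-\alpha(1-R_0^{1/n})$. This value is attained for $\mathcal A=\alpha(I-J)$ and $\mathcal B=\alpha R_0e_ne_1^T$.
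\end{corollary}
\begin{proof}
Take $U=\mathcal A$, $V=\mathcal B$ and $F=\omega I$, where $\omega$ exceeds every diagonal entry of $\mathcal A$. Then $r=R_0$, $h=1-\alpha/\omega$ and $T_1=I+(\mathcal B-\mathcal A)/\omega$. Corollary \ref{exact} gives $\rho(T_1)\leq1-(\alpha/\omega)(1-R_0^{1/n})$, which proves the bound. In the stated example, the eigenvalues of $\mathcal B-\mathcal A$ are $\alpha(\zeta-1)$ with $\zeta^n=R_0$.
\end{proof}

\end{document}
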